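# On the Limits of Anomaly Localization with Dependent Sensors: Beyond the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value has been proposed for deciding which sensors in a network are under attack. For independent observations it reduces to a single-sensor test. For dependent observations, it has not been known how well localization can be done by any method. We answer this question, up to subpolynomial factors, for Gaussian data with an arbitrary covariance matrix and an attacker who sees the data and alters $k$ of the $N$ sensors. The smallest attack that can be localized is governed by a convex program, which finds the largest sparse random attack whose linear projections are all subgaussian at the noise level. A test that takes a minimum over coalitions, in place of the Shapley average, attains this level. Our main result is the converse. For every $\epsilon>0$, no test improves on this level by more than $C_\epsilon(k\ln N)^\epsilon$ once the attacker's budget is multiplied by $C_\epsilon$, where $C_\epsilon$ depends only on $\epsilon$. The standard general bounds leave a gap of order $(k\ln(eN/k))^{1/2}$. The proof rests on a new coupling theorem for two Gaussian vectors. We also show that the Shapley test has worst-case error no better than guessing whenever the tested sensor is correlated with another sensor.

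## I. Introduction

A system that relies on sensors must be able to tell which of them have been tampered with. Redundancy should help, since a false reading conflicts with the readings correlated with it. The same conflict can also implicate an honest sensor, and an attacker who controls several sensors can exploit this.

The Shapley value [1] was suggested for this localization task in [2], [3]. Given observations $x_1,\dots,x_N$, it assigns to sensor $i$ the score

$$\phi(x_i)=\sum_{S\subseteq\mathcal N\setminus\{i\}}\frac{|S|!\,(N-|S|-1)!}{N!}\,\big(v(S\cup\{i\})-v(S)\big),\tag{1}$$

where:

- $\mathcal N=\{1,\dots,N\}$ indexes the sensors;
- $S$ is a coalition of sensors, with readings $x_S$;
- $v(S)$ scores how anomalous $x_S$ is. Following [4], $v(S)=-\ln f_S(x_S)$, where $f_S$ is the unattacked density, and $v(\emptyset)=0$.

Blum, Fang and Freytag [4] proved that, for independent sensors, (1) gives the same test as the single term $v(x_i)=v(\{i\})$. For two correlated sensors they observed numerically that (1) can blame the wrong sensor. They asked for proofs in the dependent case, for other attribution methods, and for other classifiers. We take up the question underlying all three: **with dependent sensors, how small an attack can any method localize, and which method does so?**

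Let the unattacked data be $X\sim\mathsf N(0,\Sigma)$ and let $x=X+a$ be observed. The attack $a$ may depend on $X$. It has *budget* $k$ if it alters at most $k$ sensors other than the tested sensor $i$. We must decide between

$$\mathcal H_0:\ a_i=0\qquad\text{and}\qquad\mathcal H_1:\ |a_i|\ge\Delta .$$

The probability of error $P_e$ of a test is the average of its worst-case false alarm probability and its worst-case miss probability. The *resolution* $\Delta^*_k(\alpha)$ is the infimum of the $\Delta$ for which some test has $P_e\le\alpha$ against budget $k$.

Our answer uses only linear projections of the attack. Let $\mathcal A_k(\Delta)$ be the set of $u\in\mathbb R^N$ with $u_i=\Delta$ and at most $k$ other nonzero entries. Call a random vector $U$ *$\alpha$-masked* if

$$\mathbb E\cosh(\theta^TU)\le\alpha^{-1}e^{\theta^T\Sigma\theta/2}\quad\text{for all }\theta\in\mathbb R^N.\tag{2}$$

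These constraints are linear in the law of $U$. Define the *masking level*

$$R_k(\alpha)=\sup\{\Delta\ge0:\ \text{some $\alpha$-masked $U$ takes values in }\mathcal A_k(\Delta)\}.$$

Put $H=k\ln(eN/k)$. For every $\Sigma$, every $\alpha\le1/8$ and every integer $r\ge1$, with $b=(4r+2)^r$, we prove

$$\boxed{\ \Delta^*_k(\alpha)\le2R_{2k}(\alpha),\qquad \Delta^*_{bk}(\alpha)\ge\frac{R_k(\alpha)}{90\,b^3H^{1/r}}.\ }\tag{3}$$

For fixed $r$, the budget changes by a constant factor. For large $H$ and $r\approx\sqrt{\ln H/\ln\ln H}$, both $b$ and $b^3H^{1/r}$ are $\exp(O(\sqrt{\ln H\ln\ln H}))=H^{o(1)}$. No sparsity, incoherence or conditioning assumption is placed on $\Sigma$.

The test behind the first inequality replaces $v$ by a convex classifier built from linear residuals. It flags sensor $i$ when every large coalition containing $i$ looks anomalous. Like (1), it can require exponentially many evaluations, and we make no claim of computational efficiency. The second inequality is the main contribution. It says that an attack hidden from linear projections can be converted into one hidden from all tests.

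## II. Literature Review

### A. Statistical Analysis of Shapley Localization

After [4], Fang and Blum [5] studied (1) with likelihood ratio classifiers for a known attack. They again obtained equivalence for independent sensors. For two strongly correlated Gaussian sensors they showed that either test can be better, depending on the sign of the correlation. Both papers compare two particular tests.

### B. Inference under Sparse Attacks

Identifiability of sparse attacks without noise is characterized in [6], [7]. Checking consistency over coalitions, and the resulting comparison of $k$ with $2k$, are standard in that literature. With Gaussian noise, two-point and union-bound arguments determine the resolution within a factor of order $\sqrt H$; see (10) below. Cai and Low [8] developed such bounds for linear functionals over unions of convex sets.

The closest work is by Delgosha, Hassani and Pedarsani [9], who classify Gaussian data against an attacker who sees the data and changes $k$ coordinates. They give bounds for general covariance matrices and prove asymptotic optimality for diagonal ones. Liu et al. [10] treat coordinate corruption in mean estimation through Hamming couplings. Adversarial error can be expressed as an optimal transport cost [11]. The difficulty is to evaluate that cost for correlated coordinates.

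### C. Gaussian Couplings and Measure Decompositions

The duality in Theorem III.2 follows an idea of Dadush, Garg, Lovett and Nikolov [12]. Hua, Song and Tudose [13] proved that a small multiple of any centered subgaussian vector is a sum of three standard Gaussian vectors, and two do not suffice. An undetectable attack involves exactly two Gaussian vectors, the data before and after the attack, so their theorem does not give our converse.

Our decomposition lemma is in the spirit of Austin [14] and Eldan [15]. It uses the link between convex envelopes and maximal correlation [16], and the link between maximal correlation and Poincaré inequalities [17]. The expansion (7) adapts the Stein kernel constructions of [18], [19]. To our knowledge, Theorem III.6 and the characterization (3) are new.

## III. Analytical Results

We work under the following assumptions.

1. $X\sim\mathsf N(0,\Sigma)$, where $\Sigma$ is known and positive definite.
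2. The attack is any randomized function of $X$ that respects the budget. We take $1\le k\le N-1$. A budget such as $bk$ that exceeds $N-1$ imposes no restriction.
3. $0<\alpha\le1/8$, and $\lambda=\ln(2/\alpha)$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $e_j$ is a coordinate vector, and $\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$. The symbols $G,G_l$ denote independent standard Gaussian vectors, and $Q$ is the standard normal tail function. Information is measured in nats.

### A. Averaging over Coalitions Fails

Let $\phi^w$ be (1) with arbitrary weights $w_S\ge0$, not all zero. This covers the Shapley value, the Banzhaf value, leave-one-out scores, and truncations of (1).

**Theorem III.1.** *If $X_i$ is independent of $X_S$ whenever $w_S>0$, then $\phi^w$ is a positive multiple of $v(x_i)$. Otherwise every test that depends only on $\phi^w$ has $P_e\ge1/2$, for every $\Delta$ and $k$. For the Shapley value, the second case holds exactly when $\Sigma_{ij}\neq0$ for some $j\ne i$.*

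*Proof.* Write $\mathbb E[X_i|X_S]=\beta_S^TX_S$ and $\sigma_S^2=\operatorname{Var}(X_i|X_S)$. Then

$$v(S\cup\{i\})-v(S)=\tfrac12\ln(2\pi\sigma_S^2)+\frac{(x_i-\beta_S^Tx_S)^2}{2\sigma_S^2}.$$

Independence means $\beta_S=0$, which gives the first claim.

Otherwise, $\phi^w$ is a quadratic with positive leading coefficient in some $x_j$, $j\ne i$, and also in $x_i$. Let $E_t$ be the event that $\phi^w\le t$ at both $X$ and $X+\Delta e_i$. On $E_t$ the attacker can make $\phi^w=t$ by changing only $x_j$. It can also do so by adding at least $\Delta$ to $x_i$. Hence $P_e\ge\mathbb P(E_t)/2$, which tends to $1/2$ as $t\to\infty$. The last claim holds because all Shapley weights are positive. ∎

The proof also shows that a constant attack on sensor $j$ drives the false alarm probability at any fixed threshold to one as its magnitude grows. This is the effect observed in [4].

### B. A Test That Attains the Masking Level

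Let $\ell_\theta(x)=e^{-\theta^T\Sigma\theta/2}\cosh(\theta^Tx)$.

**Theorem III.2.** *Let $\Delta>2R_{2k}(\alpha)$. There is a finite convex combination $L=\sum_j\pi_j\ell_{\theta_j}$ with the following property. Define the classifier*

$$v^\star(S)=\inf\{\ln L(y):\ y_S=x_S\}.$$

*Then the test that flags sensor $i$ when*

$$\min_{S\ni i,\ |S|\ge N-k}v^\star(S)>\ln(1/\alpha)\tag{4}$$

*has false alarm and miss probabilities at most $\alpha$ against budget $k$.*

*Proof.* Let $\mathcal A=\mathcal A_{2k}(\Delta/2)$, a closed set. For each $\theta$, the laws $\mu$ on $\mathcal A$ with $\int\ell_\theta\,d\mu\le1/\alpha$ form a weakly closed set. The intersection of these sets over $\theta=e_1,\dots,e_N$ is tight, hence compact. The intersection over all $\theta$ is empty by assumption. It is therefore empty for some finite list $\theta_1,\dots,\theta_J$ that contains $e_1,\dots,e_N$.

Consider the set of $z\in\mathbb R^J$ for which some law $\mu$ on $\mathcal A$ has $\int\ell_{\theta_j}d\mu\le z_j$ for all $j$. It is convex and upward closed, it is closed by the same tightness argument, and it excludes $(1/\alpha,\dots,1/\alpha)$. Strict separation, applied to point masses, gives a probability vector $\pi$ with

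$$L_0:=\inf_{\mathcal A}L>1/\alpha.$$

Since $\mathbb EL(X)=1$, the event $L(X)\le1/\alpha$ has probability at least $1-\alpha$. We show that (4) is correct on this event.

Under $\mathcal H_0$, let $S$ be the set of unattacked sensors. Then $v^\star(S)\le\ln L(X)$, so $i$ is not flagged.

Under $\mathcal H_1$, take any $S$ in (4) and any $y$ with $y_S=x_S$. The vector $u=(y-X)/2$ has $u_i=a_i/2$ and at most $2k$ other nonzero entries. Thus $(\Delta/a_i)u\in\mathcal A$. Since $L$ is even and convex and $|\Delta/a_i|\le1$,

$$L_0\le L(u)\le\tfrac12L(y)+\tfrac12L(X).$$

So $L(y)\ge2L_0-1/\alpha>1/\alpha$ uniformly in $y$, and $i$ is flagged. ∎

### C. A Coupling Theorem

For the converse, it is not enough to add a masked vector to the data, since nonlinear statistics may detect it. We split its law into pieces that satisfy a Poincaré inequality after smoothing. Within each piece, a short combination of samples can imitate the mean of the piece. These means form a new subgaussian vector of much smaller norm, and we repeat the argument on it.

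In this subsection $H\ge1$ and $\sigma>0$ are arbitrary. Call a finitely supported law $\nu$ *regular* if $W\sim\nu$ and $Y=W+\sigma G$ satisfy

$$\operatorname{Var}W\le\sigma^2H,\qquad\operatorname{Var}h(Y)\le2\sigma^2\,\mathbb E|\nabla h(Y)|^2\tag{5}$$

for all $h\in C_b^\infty$, the bounded smooth functions with bounded derivatives. Summing over entries extends (5) to tensor-valued $h$.

**Lemma III.3.** *Let $W$ take at most $e^H$ values. There is a random variable $\xi$, jointly distributed with $W$ and taking at most $e^H$ values, such that every conditional law of $W$ given $\xi$ is regular and*

$$I(W;\xi)\le2\sigma^{-2}\operatorname{Var}W .$$

*Proof.* Let $\mu$ be the law of $W$ and $T$ its support. For laws $\nu$ on $T$, define the continuous function

$$\Psi(\nu)=-\operatorname{Ent}(\nu)+2I_\nu(W;Y)+\sigma^{-2}\operatorname{Var}_\nu W,$$

where $\operatorname{Ent}$ is Shannon entropy. Minimize $\sum_\xi p_\xi\Psi(\nu_\xi)$ over finite mixtures $\mu=\sum_\xi p_\xi\nu_\xi$. The graph of $\Psi$ is compact and connected in an affine space of dimension $|T|$. By the Fenchel–Eggleston form of Carathéodory's theorem, the minimum is attained with at most $|T|$ components. Let $\xi$ be the component label.

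Comparison with the trivial mixture gives

$$I(W;\xi)\le2I_\mu(W;Y)+\sigma^{-2}\operatorname{Var}_\mu W\le2\sigma^{-2}\operatorname{Var}_\mu W,$$

where we used the Gaussian channel bound $I(W;Y)\le\operatorname{Var}W/(2\sigma^2)$.

Fix a component $\nu$ of positive weight. By minimality, splitting $\nu$ cannot lower the average of $\Psi$. Splitting it into point masses gives $\Psi(\nu)\le0$. Hence $\operatorname{Var}_\nu W\le\sigma^2\operatorname{Ent}(\nu)\le\sigma^2H$.

Next let $\mathbb E_\nu g=0$, and split $\nu$ into $(1+\varepsilon tg)\nu$, where $\varepsilon$ is a fair sign and $t$ is small. The variance term does not increase on average, so

$$I(W;\varepsilon)\ge2\big(I(W;Y)-I(W;Y|\varepsilon)\big)=2I(Y;\varepsilon).$$

Because $g$ is bounded,

$$I(W;\varepsilon)=\tfrac{t^2}2\,\mathbb Eg^2+O(t^4),\qquad I(Y;\varepsilon)=\tfrac{t^2}2\,\mathbb E\big(\mathbb E[g|Y]^2\big)+O(t^4).$$

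Thus conditional expectation from $W$ to $Y$ has norm at most $1/\sqrt2$ on centered $L^2$ functions. Its adjoint has the same norm, so $\operatorname{Var}\mathbb E[h(Y)|W]\le\frac12\operatorname{Var}h(Y)$. The law of total variance and the Gaussian Poincaré inequality now give

$$\operatorname{Var}h(Y)\le\sigma^2\,\mathbb E|\nabla h(Y)|^2+\tfrac12\operatorname{Var}h(Y),$$

which proves (5). ∎

Fix an integer $r\ge1$ and put

$$M=2r+1,\qquad B=5M^2,\qquad\Lambda=2MB^2=50M^5.$$

The next lemma changes the sum of $M$ numbers while keeping their power sums of orders $2,\dots,M$ fixed.

**Lemma III.4.** *There are smooth functions $c_l:[0,1]\to[-B,B]$, $-r\le l\le r$, with $|\dot c_l|\le2$ and*

$$\sum_l\dot c_l=1,\qquad\sum_l\dot c_l\,c_l^m=0\quad(1\le m\le M-1).\tag{6}$$

*Proof.* Let $d=10M$ and solve

$$\dot c_l=\prod_{j\ne l}\frac{c_j}{c_j-c_l},\qquad c_l(0)=ld.$$

The right sides are the Lagrange weights for evaluating a polynomial at $0$ from its values at the nodes $c_l$. So (6) holds as long as the solution exists.

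Consider the box where $|c_j-jd|\le2$ for all $j$. There, a factor with $j\notin\{0,l\}$ has absolute value at most $\frac{|j|}{|j-l|}\cdot\frac{d+2}{d-4}$. The factor with $j=0$, if present, has absolute value at most $1$. Also

$$\prod_{j\notin\{0,l\}}\frac{|j|}{|j-l|}=\frac{(r!)^2}{(r-l)!\,(r+l)!}\le1 .$$

Therefore $|\dot c_l|\le(1+\frac6{d-4})^{M-1}<e^{0.6}<2$ in the box. The solution thus exists and stays in the box for $0\le t\le1$, and $|c_l|\le rd+2\le B$. ∎

**Lemma III.5.** *Let $\nu$ be regular with mean $\bar w$, and let $W_l$ be independent samples from $\nu$. Let $\Gamma\ge1$ and $\tau=4\Lambda\sigma^2\Gamma$. Then the laws of*

$$\sqrt\tau\,G+\sum_lc_l(t)(W_l-\bar w)$$

*at $t=0$ and $t=1$ are within total variation distance $\sqrt H\,\Gamma^{-(r+1)}$.*

*Proof.* Assume $\bar w=0$, and let $W,Y$ be as in (5). Put $\zeta_0=\mathbb E[W|Y]$, so that $\mathbb E\zeta_0=0$ and $\|\zeta_0\|_{L^2}\le\sigma\sqrt H$. Given a tensor-valued function $\zeta_m$ of $Y$, consider the functional

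$$\nabla h(Y)\mapsto\mathbb E\langle\zeta_m-\mathbb E\zeta_m,\,h(Y)\rangle .$$

By (5), it is well defined and has norm at most $\sqrt2\sigma\|\zeta_m\|_{L^2}$. The Riesz theorem gives $\zeta_{m+1}$, with at most this norm, such that

$$\mathbb E\langle\zeta_m,h(Y)\rangle=\langle\mathbb E\zeta_m,\mathbb Eh(Y)\rangle+\mathbb E\langle\zeta_{m+1},\nabla h(Y)\rangle .$$

Iterating, we obtain for every vector field $g\in C_b^\infty$

$$\mathbb E\langle W,g(Y)\rangle=\sum_{m=1}^{M-1}\langle\mathbb E\zeta_m,\mathbb E\nabla^mg(Y)\rangle+\mathbb E\langle\zeta_M,\nabla^Mg(Y)\rangle,\tag{7}$$

where $\|\zeta_M\|_{L^2}\le\sigma\sqrt H(\sqrt2\sigma)^M$.

Let $F$ be the indicator of a Borel set and put $F_u(z)=\mathbb EF(z+\sqrt u\,G)$. Parseval's identity for Hermite polynomials gives

$$\sum_{m\ge0}\frac{u^m}{m!}|\nabla^mF_u(z)|^2=\mathbb EF(z+\sqrt u\,G)^2\le1.\tag{8}$$

It suffices to bound the derivative of $p(t)=\mathbb EF_\tau(\sum_lc_l(t)W_l)$. Fix $t$ and set

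$$Y_l=W_l+\sigma G_l,\qquad V=\sum_lc_lY_l,\qquad u=\tau-\sigma^2\sum_lc_l^2\ge\tau/2.$$

Then

$$p'(t)=\sum_l\dot c_l\,\mathbb E\langle W_l,\nabla F_u(V)\rangle=\sum_l\dot c_l\,\mathbb E\langle W_l,g_l(Y_l)\rangle,$$

where $g_l(y)=\mathbb E\nabla F_u(c_ly+\sum_{j\ne l}c_jY_j)$.

Apply (7) to each $g_l$. We have $\mathbb E\nabla^mg_l(Y_l)=c_l^m\,\mathbb E\nabla^{m+1}F_u(V)$, and the last expectation does not depend on $l$. By (6), all terms with $1\le m\le M-1$ cancel in the sum over $l$. Bounding the remainders with (8),

$$|p'(t)|\le2M\,\sigma\sqrt H\,(\sqrt2\sigma B)^M\sqrt{(M+1)!}\,(2/\tau)^{(M+1)/2}.$$

Since $2M\le\sqrt2B$ and $(M+1)!\le(2M)^{M+1}$, this is at most

$$\sqrt H\,(8MB^2\sigma^2/\tau)^{(M+1)/2}=\sqrt H\,\Gamma^{-(r+1)}.\qquad∎$$

An *affine combination* is a linear combination whose real coefficients sum to one.

**Theorem III.6.** *Let $H,\lambda\ge1$. Suppose $W$ takes at most $e^H$ values in $\mathbb R^N$ and*

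$$\mathbb Ee^{\theta^TW}\le e^{\lambda+|\theta|^2/2}\quad\text{for all }\theta.$$

*Let $b=(4r+2)^r$, $0<\eta<1$ and $s\ge15b^3H^{1/r}/\eta$. There are jointly distributed $Z,Z'$, each with law $\mathsf N(0,s^2I)$, such that $Z'-Z$ is an affine combination of at most $b$ values of $W$ with probability at least $2(1-\eta)Q(\eta\sqrt\lambda)$.*

*Proof.* Let $\mathcal T_n$ be the set of affine combinations of at most $n$ values of $W$. Set

$$\sigma^2=8H^{1/r},\quad\Gamma=2MH^{1/r}/\eta,\quad\tau=4\Lambda\sigma^2\Gamma,\quad\delta=\sqrt H\,\Gamma^{-(r+1)}.$$

*Step 1: the means shrink.* Let $\mu$ be the law of $W$ and let $\nu\ll\mu$ have mean $y$. The Gibbs variational inequality gives $\theta^Ty\le D(\nu\|\mu)+\lambda+|\theta|^2/2$. Take $\theta=y$ and average over conditional laws. For any finite-valued $\xi$, this yields

$$\mathbb E\big|\mathbb E[W|\xi]\big|^2\le2I(W;\xi)+2\lambda.\tag{9}$$

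Put $W^{(0)}=W$. Given $W^{(j)}$, take $\xi_j$ from Lemma III.3 and put $W^{(j+1)}=\mathbb E[W^{(j)}|\xi_j]$. Each $W^{(j)}$ takes at most $e^H$ values. By Jensen's inequality it satisfies the same exponential moment bound as $W$, and hence also (9). The numbers $\kappa_j=\mathbb E|W^{(j)}|^2$ therefore obey

$$\kappa_0\le2H+2\lambda,\qquad\kappa_{j+1}\le\frac4{\sigma^2}\kappa_j+2\lambda=\frac{\kappa_j}{2H^{1/r}}+2\lambda.$$

So $\kappa_r\le1+4\lambda\le5\lambda$, and some value $y^*$ of $W^{(r)}$ has $|y^*|^2\le5\lambda$.

*Step 2: each mean can be imitated.* Define $\tau_0=\delta_0=0$ and

$$\tau_{j+1}=\tau+\Lambda\tau_j,\qquad\delta_{j+1}=\delta+2M\delta_j.$$

We claim that each value $y$ of $W^{(j)}$ admits a pair $Z,Z'$, each with law $\mathsf N(0,\tau_jI)$, such that

$$\mathbb P\big(y+Z'-Z\in\mathcal T_{(2M)^j}\big)\ge1-\delta_j .$$

The variance of such a pair can always be increased by adding the same independent Gaussian vector to both members.

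The claim is trivial for $j=0$. A value $y$ of $W^{(j+1)}$ is the mean of a regular law $\nu$ supported on values of $W^{(j)}$. Maximally couple the two sums in Lemma III.5, and draw the summands of each from their conditional law given the sum. With probability at least $1-\delta$,

$$Z_0+\sum_lc_l(1)(W_l-y)=Z_0'+\sum_lc_l(0)(W_l'-y),$$

where $Z_0,Z_0'\sim\mathsf N(0,\tau I)$ and $W_l,W_l'\sim\nu$. Since $\sum_lc_l(1)-\sum_lc_l(0)=1$, this identity reads

$$y+Z_0'-Z_0=\sum_{n=1}^{2M}\gamma_ny_n .$$

Here the $y_n$ are the samples $W_l,W_l'$, and the $\gamma_n$ are the deterministic numbers $c_l(1),-c_l(0)$. They satisfy $\sum\gamma_n=1$ and $\sum\gamma_n^2\le\Lambda$.

Given everything drawn so far, independently draw the pairs $(Z_n,Z_n')$ that the induction hypothesis provides for the $y_n$. Conditionally, $Z_1,\dots,Z_{2M}$ are always i.i.d. $\mathsf N(0,\tau_jI)$, so they are independent of $Z_0$. The same holds for the primed vectors. Hence

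$$Z=Z_0+\sum_n\gamma_nZ_n,\qquad Z'=Z_0'+\sum_n\gamma_nZ_n'$$

both have law $\mathsf N(0,\tau'I)$ with $\tau'=\tau+\tau_j\sum\gamma_n^2\le\tau_{j+1}$. Except with probability $\delta+2M\delta_j$,

$$y+Z'-Z=\sum_n\gamma_n(y_n+Z_n'-Z_n)\in\mathcal T_{(2M)^{j+1}}.$$

This proves the claim.

*Step 3: removing the last mean.* We have $(2M)^r=b$ and $\delta_r\le b\delta\le\eta$. Since $\Lambda=(2M)^6\cdot\frac{50}{64M}$,

$$\tau_r\le2\Lambda^{r-1}\tau=\frac{128M\Lambda^rH^{2/r}}{\eta}\le\frac{100\,b^6H^{2/r}}{\eta}\le\frac{s^2}2 .$$

Take the pair from Step 2 for $y^*$, with variance raised to $s^2/2$. Independently, by maximal coupling, take $\tilde Z,\tilde Z'\sim\mathsf N(0,\frac{s^2}2I)$ with

$$\mathbb P(\tilde Z'-\tilde Z=y^*)=2Q\big(|y^*|/(\sqrt2\,s)\big)\ge2Q(\eta\sqrt\lambda).$$

The pair $Z+\tilde Z,\ Z'+\tilde Z'$ has the required properties. ∎

### D. No Test Does Substantially Better

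**Theorem III.7.** *Under assumptions 1–3, let $H=k\ln(eN/k)$, let $r\ge1$ be an integer, and put $b=(4r+2)^r$. If $0<\eta<1$ and*

$$0<\Delta<\frac{\eta\,R_k(\alpha)}{15\,b^3H^{1/r}},$$

*then every test has $P_e\ge(1-\eta)Q(\eta\sqrt\lambda)$ against budget $bk$. This remains true if $\mathcal H_0$ is restricted to $a=0$. In particular, (3) holds.*

*Proof.* Choose an $\alpha$-masked $U$ with values in $\mathcal A_k(R)$, where $s:=R/\Delta\ge15b^3H^{1/r}/\eta$. Let $A$ be the lexicographically first $k$-subset of $\mathcal N\setminus\{i\}$ such that $U$ is supported on $A\cup\{i\}$. Replace $U$ by $\mathbb E[U|A]$. The new vector still lies in $\mathcal A_k(R)$, and it is masked by Jensen's inequality. It takes at most $\binom{N-1}k\le e^H$ values.

Since $e^t\le2\cosh t$, Theorem III.6 applies to $W=\Sigma^{-1/2}U$. Put $X=\Sigma^{1/2}Z/s$ and $X'=\Sigma^{1/2}Z'/s$. Both have law $\mathsf N(0,\Sigma)$. An affine combination of $b$ vectors in $\mathcal A_k(R)$ lies in $\mathcal A_{bk}(R)$. Thus the event

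$$E=\{X'-X\in\mathcal A_{bk}(\Delta)\}$$

has probability at least $2(1-\eta)Q(\eta\sqrt\lambda)$.

Under $\mathcal H_1$, the attacker sees $X$ and draws $X'$ from its conditional law. It uses $a=X'-X$ on $E$ and $a=\Delta e_i$ otherwise. Let $\psi(x)$ be the probability that a given test flags sensor $i$. Since $X'$ is distributed as unattacked data and $X+a=X'$ on $E$,

$$2P_e\ge\mathbb E\psi(X')+\mathbb E[1-\psi(X+a)]\ge\mathbb P(E).$$

This proves the error bound.

For $t\geq 0$, the Cauchy–Schwarz inequality applied to $\frac12=\mathbb E[\mathbf 1_{\{g>t\}}e^{tg-t^2/2}]$, with $g\sim\mathsf N(0,1)$, gives $Q(t)\ge\frac14e^{-t^2}$. Taking $\eta=1/6$, we get $P_e\ge\frac5{24}(\alpha/2)^{1/36}>\alpha$. This is the second inequality in (3). The first is Theorem III.2. ∎

For fixed $\alpha$, the error bound tends to $1/2$ as $\eta\to0$. Up to the stated factors, an attack of the size that test (4) cannot localize can therefore be made impossible even to detect.

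*Comparison with the standard bounds.* Let $\omega_k^2$ be the largest conditional variance of $X_i$ given all but $k$ of the other sensors. The Schur complement formula gives

$$\min_{u\in\mathcal A_k(\Delta)}u^T\Sigma^{-1}u=\Delta^2/\omega_k^2.$$

Combining this with (9) for $\xi=W$ yields $R_k(\alpha)\le\omega_k\sqrt{2H+2\lambda}$. Also, each $u\in\mathcal A_{2k}(\Delta)$ is the difference of a constant attack allowed under $\mathcal H_1$ and one allowed under $\mathcal H_0$. Hence $P_e\ge Q(\Delta/(2\omega_{2k}))$. For $2k\le N-1$ we obtain

$$2\omega_{2k}Q^{-1}(\alpha)\le\Delta_k^*(\alpha)\le2R_{2k}(\alpha)\le2\omega_{2k}\sqrt{4H+2\lambda}.\tag{10}$$

For a fixed network and $\alpha\to0$, the ratio of the outer terms tends to one, so test (4) attains the exact leading constant. For fixed $\alpha$, the outer terms differ by a factor of order $\sqrt H$. Section IV shows that both can be polynomially far from the truth.

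*Exact exponents.* Fix $\alpha$ and consider networks of growing size. Suppose $R_{\lceil N^\gamma\rceil}(\alpha)=N^{q(\gamma)+o(1)}$ for $0<\gamma<1$. Then

$$\Delta^*_{\lceil N^\gamma\rceil}(\alpha)=N^{q(\gamma)+o(1)}$$

at every continuity point of the monotone function $q$. To see this, apply (3) at $\gamma\pm\epsilon$, use $H\le N$, and let $\epsilon\to0$ and $r\to\infty$.

### E. Implications Beyond the Stated Model

The proof of Theorem III.2 needs only $\mathbb Ee^{\theta^TX}\le e^{\theta^T\Sigma\theta/2}$. The same test therefore works for all such laws, and Theorem III.7 shows that the Gaussian law is nearly the hardest of them. Running (4) for every sensor at level $\alpha/N$ makes all $N$ guarantees hold simultaneously with probability at least $1-\alpha$.

The proofs also cover the classification problem of [9] for arbitrary covariance. There one must recover a fair sign $\varepsilon$ from $\varepsilon m+X+a$, where $m\in\mathbb R^N$ is known and the attacker sees $\varepsilon$ and $X$.

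**Corollary III.8.** *Let $s=15b^3H^{1/r}/\eta$, with notation as in Theorem III.7.*

1. *If $m+U$ is not $\alpha$-masked for any $2k$-sparse random vector $U$, then some classifier has error at most $\alpha$ against $k$-sparse attacks.*
2. *If $2sm+U$ is $\alpha$-masked for some $k$-sparse $U$, then every classifier has error at least $(1-\eta)Q(\eta\sqrt\lambda)$ against $bk$-sparse attacks.*

*Proof.* For part 1, construct $L$ as in Theorem III.2 for the closed set $\{m+u:u\text{ is }2k\text{-sparse}\}$. Output a sign $\varepsilon'$ for which $L(x-\varepsilon'm-a')\le1/\alpha$ for some $k$-sparse $a'$. Convexity and evenness prevent both signs from qualifying. The true sign qualifies whenever $L(X)\le1/\alpha$.

For part 2, repeat the proof of Theorem III.7 using $\binom Nk\le e^H$. It gives an event $E$, with the same probability bound, on which $X'-X=2m+u$ with $u$ being $bk$-sparse. On $E$ we have $X+m+u=X'-m$, so the error is at least $\mathbb P(E)/2$. ∎

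## IV. Examples

The following rates are derived analytically, with $\alpha$ fixed. Let $N=n+1$, $X_i\sim\mathsf N(0,1)$, and $X_j=X_i+\sigma_0g_j$ for $j\ne i$, where the $g_j$ are independent standard normal variables.

*Many accurate sensors.* Take $\sigma_0=1$ and $k$ of order $n^{3/4}$. Then $\omega_k^2=1/(n-k+1)$. Put $p=k/(2n)$ and $\Delta=p\sqrt{\ln(1/p)}$. Let $U_i=\Delta$ and $U_j=\Delta\chi_j/p$, with $\chi_j$ independent Bernoulli$(p)$. The Kearns–Saul inequality [20] states that

$$\ln\mathbb Ee^{t(\chi_j-p)}\le\frac{(1-2p)\,t^2}{4\ln((1-p)/p)},$$

and the right side is at most $t^2/(2\ln(1/p))$ for small $p$. Since $\theta^T\Sigma\theta=(\sum_j\theta_j)^2+\sum_{j\ne i}\theta_j^2$, we obtain $\mathbb Ee^{\theta^TU}\le e^{\Delta^2/2}e^{\theta^T\Sigma\theta/2}$. Conditioning on $\sum\chi_j\le k$ costs at most a factor of two. So $R_k(\alpha)$ is at least of order $n^{-1/4}\sqrt{\ln n}$.

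On the other hand, compare $x_i$ with the median of the other readings. Changing $bk$ readings moves the rank of the median by at most $bk$. For fixed $b$ this gives $\Delta^*_{bk}(\alpha)=O(k/n+n^{-1/2})=O(n^{-1/4})$. Together with (3), these estimates give Table I. They also show that $H^{1/r}$ in (3) cannot be replaced by $o(\sqrt{\ln H})$ for any fixed $b$.

**Table I.** Resolution when $\sigma_0=1$ and $k$ is of order $n^{3/4}$.

| Test or bound | Order |
|---|---|
| Shapley value $\phi(x_i)$ | $\infty$ |
| Single term $v(x_i)$ | $1$ |
| Outer upper bound in (10) | $n^{-1/8}\sqrt{\ln n}$ |
| Test (4) | $n^{-1/4+o(1)}$ |
| Best possible test | $n^{-1/4+o(1)}$ |
| Lower bound in (10) | $n^{-1/2}$ |

*Noisy sensors.* One might keep the classifier $v$ and threshold the generalized likelihood ratio

$$\min_{S\ni i,\ |S|=N-k}v(S)\;-\min_{S\not\ni i,\ |S|=N-k-1}v(S).$$

This can lose a factor of order $\sqrt k$. Take $n=2k$ and $\sigma_0^2=k$. By placing sufficiently large values on $k$ sensors, the attacker forces both minima to discard exactly those sensors. The statistic then equals a constant plus $(x_i-\hat x)^2$, where $\hat x$ is the sum of the $k$ remaining readings divided by $2k$.

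Under $\mathcal H_0$, attacking the $k$ smallest readings gives $|x_i-\hat x|/\sqrt k\to1/\sqrt{2\pi}$ in probability. Under $\mathcal H_1$, attacking a fixed set and taking $a_i=\sqrt k/3$ gives the smaller limit $1/3$. Every threshold therefore has $P_e\ge1/2-o(1)$ at $\Delta=\sqrt k/3$. In contrast, applying (2) along $e_i$ gives $R_{2k}(\alpha)\le\sqrt{2\lambda}$, so test (4) has bounded resolution.

## V. Conclusion

For every Gaussian sensor network, the masking level determines the smallest localizable attack, up to subpolynomial factors in magnitude and budget. It is attained by a convex classifier combined with a minimum over coalitions. With the usual log-density classifier, any nonnegative average of marginal contributions either ignores the other sensors or can be defeated through one of them.

Three questions remain open. The loss in (3) cannot be constant, but we do not know whether it can be made polylogarithmic with no increase in budget. The converse uses an attacker who sees the data, so smaller attacks may be localizable when the attacker does not. Finally, it remains to identify the covariance structures for which $R_k$ and test (4) can be computed efficiently.

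## References

[1] L. S. Shapley, "A value for n-person games," in *Contributions to the Theory of Games II*, 1953.

[2] C. Hwang and T. Lee, "E-SFD: Explainable sensor fault detection in the ICS anomaly detection system," *IEEE Access*, 2021.

[3] M. Ameli et al., "Unsupervised multi-sensor anomaly localization with explainable AI," in *Proc. AIAI*, 2022.

[4] R. S. Blum, X. Fang, and F. Freytag, "On using the Shapley value for anomaly localization: A statistical investigation," arXiv:2507.21023.

[5] X. Fang and R. S. Blum, "Statistical analysis of using the Shapley value for sensor anomaly localization with accurate classifiers," arXiv:2606.00867.

[6] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, 2013.

[7] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

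[8] T. T. Cai and M. G. Low, "Minimax estimation of linear functionals over nonconvex parameter spaces," *Ann. Statist.*, 2004.

[9] P. Delgosha, H. Hassani, and R. Pedarsani, "Robust classification under $\ell_0$ attack for the Gaussian mixture model," arXiv:2104.02189.

[10] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos, "On robust mean estimation under coordinate-level corruption," in *Proc. ICML*, 2021.

[11] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Proc. NeurIPS*, 2019.

[12] D. Dadush, S. Garg, S. Lovett, and A. Nikolov, "Towards a constructive version of Banaszczyk's vector balancing theorem," *Theory Comput.*, 2019.

[13] D. M. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908.

[14] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, 2018.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

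[16] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[17] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," arXiv:1411.3575.

[18] T. A. Courtade, M. Fathi, and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," arXiv:1703.07707.

[19] M. Fathi, "Higher-order Stein kernels for Gaussian approximation," arXiv:1812.02703.

[20] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. UAI*, 1998.
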